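\documentclass[11pt,letterpaper]{article}
\usepackage[margin=2.5cm]{geometry}
\usepackage{amsmath,amsfonts,amsthm,amssymb}
\usepackage[colorlinks,citecolor=blue,urlcolor=blue]{hyperref}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\renewcommand{\P}{\mathbb{P}}
\newcommand{\Q}{\mathbb{Q}}
\newcommand{\calf}{\mathcal{F}}
\newcommand{\calp}{\mathcal{P}}
\newcommand{\caly}{\mathcal{Y}}
\newcommand{\call}{\mathcal{L}}
\newcommand{\ii}{\mathrm{i}}
\newcommand{\lec}{\lesssim}
\newcommand{\wh}{\widehat}
\newcommand{\wt}{\widetilde}
\renewcommand{\Re}{\operatorname{Re}}
\DeclareMathOperator{\TV}{TV}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{prop}[theorem]{Proposition}
\newtheorem{Assumption}{Assumption}
\renewcommand{\theAssumption}{\Alph{Assumption}}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}
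\allowdisplaybreaks

\title{How much measurement noise can the volatility\\ of a fractional process imitate?}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A fractional process with roughness parameter $H$, bounded drift and bounded non-degenerate stochastic volatility is sampled at the times $i/n\in[0,1]$, possibly with white measurement noise. We show that if $H\neq\frac12$, volatility that oscillates at the sampling frequency can imitate noise. Suppose that the squared volatility is $\beta$-H\"older in mean, with $0\le\beta<\min(\frac12,1-H)$, and that the noise variance is $\frac12$-H\"older in mean. Then the smallest detectable noise variance has exact order $r_n=(n\ell_n^2)^{-(2H+\beta)}$, where $\ell_n=\log n/\log\log n$. For noise of fixed size, the minimax rate for estimating the integrated noise volatility is $r_n$ if $2H+\beta<\frac12$ and $n^{-1/2}$ otherwise. In particular, for $H<\frac14$ and $\beta=0$, the error $n^{-2H}$ of the estimator of Chen et al.\ (2022) can be reduced by a factor of order $\ell_n^{4H}$, and by no more.
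\end{abstract}

\section{Introduction}

According to Kolmogorov's theory \cite{K41}, combined with Taylor's hypothesis, the second-order structure function of a turbulent time series grows like the power $2/3$ of the lag $h$ within the inertial range. An instrument that adds white noise of variance $\rho^2$ turns this law into
\begin{equation}\label{eq:23}
\E[(Y_{t+h}-Y_t)^2]\approx 2\rho^2+Ch^{2/3}.
\end{equation}
The noise level is thus an intercept, and experimenters read it off by extrapolating to lag zero \cite{LWS00}. Turbulent signals, however, have a fluctuating intensity. We ask how much of the intercept in \eqref{eq:23} these fluctuations can produce when there is no noise at all.

To make the question precise, we use the model of Chen, Cheng, Chong, Gentine, Jia, Monier and Shen \cite{Chen22}, which was designed to separate physical effects from measurement error. One observes $Y_{i/n}$ for $i=0,\dots,n$, where
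\begin{equation}\label{eq:model}
Y_t=X_t+\rho_tZ_t,\qquad X_t=X_0+\int_0^ta_s\,ds+K_H^{-1}\int_0^t(t-s)^{H-\frac12}\sigma_s\,dB_s.
\end{equation}
Here $H\in(0,1)$ is the roughness parameter, $B$ is a Brownian motion, $Z$ is white noise and $K_H^2=\Gamma(H+\frac12)^2/(\Gamma(2H+1)\sin(\pi H))$. The processes $a$, $\sigma$ and $\rho$ may be random, and \cite{Chen22} imposes no modulus of continuity on them. That paper proposes estimators of $H$, of the integrated volatility $C=\int_0^1\sigma_t^2\,dt$ and of the integrated noise volatility
\[
\Pi=\int_0^1\rho_t^2\,dt .
\]
Its estimator of $\Pi$ is $\wh\Pi_n=\frac1{2n}\sum_{i=1}^n(Y_{i/n}-Y_{(i-1)/n})^2$. It is consistent, but the signal gives it a bias of order $n^{-2H}$, which dominates the sampling error if $H<\frac14$.

Earlier work suggests that this bias can be removed. For constant $\sigma$ and $\rho$, optimal estimation of $H$ is treated in \cite{GH07,Szymanski22}, and Szymanski and Takabatake \cite{ST23} show that the level of Gaussian noise can be estimated efficiently at rate $n^{-1/2}$, however small $H$ is. Tests for the presence of noise are given in \cite{AX19} for semimartingales and by Bennedsen \cite{Bennedsen20} for fractional processes. The central limit theory in \cite{Bennedsen20} allows for stochastic volatility, provided that its H\"older exponent exceeds $\frac12$. At the other extreme, if the signal is an arbitrary $H$-H\"older function, Wang, Brown, Cai and Levine \cite{WBCL08} prove that the minimax rate for a constant noise variance is $n^{-2H}\vee n^{-1/2}$ (for random designs, see \cite{AL26} and its references). Their least favorable signal takes independent values at the design points. It is therefore not available in \eqref{eq:model} with bounded coefficients. We know of no lower bound for $\Pi$ in model \eqref{eq:model} beyond the parametric one.

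In this paper, we show that the bias is almost entirely unavoidable if $\sigma$ has no smoothness, and we find the exact rates. We work with bounded coefficients, with $\sigma^2$ bounded away from zero and $\beta$-H\"older in mean (which is no restriction if $\beta=0$), and with $\rho^2$ being $\frac12$-H\"older in mean. Put
\begin{equation}\label{eq:rn}
r_n=(n\ell_n^2)^{-(2H+\beta)},\qquad \ell_n=\frac{\log n}{\log\log n},\qquad \gamma=\tfrac12\wedge(1-H).
\end{equation}
For $H\ne\frac12$ and $0\le\beta<\gamma$, we construct noise-free models whose samples are asymptotically indistinguishable from those of a model with constant volatility and noise variance of order $r_n$. We also prove that noise of any larger order can be detected. For noise of fixed size, the minimax rate for $\Pi$ is $r_n\vee n^{-1/2}$, so the parametric rate is attainable if and only if $2H+\beta\ge\frac12$.

The mechanism has no counterpart for semimartingales. If $H\neq\frac12$, the kernel in \eqref{eq:model} is not smooth at $s=t$. An oscillation of $\sigma^2$ just before a sampling time is then felt by that observation, while later observations see it through a smooth kernel and average it out. The result is a change of the variances that leaves the covariances almost intact, which is exactly what white noise does. The logarithmic factor in $r_n$ is the cost of making the change in the covariances undetectable.

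Our proofs use several known ideas. The duality between moment matching and polynomial approximation goes back, in functional estimation, to \cite{LNS99,CL11}. A lower bound in which one component of a sampled process imitates another, at a logarithmic cost, was given by Jacod and Rei\ss\ \cite{JR14} for jumps and Brownian motion. Volatilities oscillating at the sampling frequency appear, for $H=\frac12$, in \cite{Reiss11}.

Section~\ref{sec:main} states the construction (Theorem~\ref{thm:imit}) and the matching upper bound (Theorem~\ref{thm:upper}), and deduces the rates for estimation and testing. Section~\ref{sec:turb} discusses the case $H=\frac13$. The two main theorems are proved in Sections~\ref{sec:lower} and~\ref{sec:upper}.

\section{Main results}\label{sec:main}

Let $(\calf_t)_{t\ge0}$ be a filtration contained in a sub-$\sigma$-field $\calf$ of the underlying probability space. Fix a constant $L\ge3$. The following is a quantitative version of the hypotheses of \cite{Chen22}. It involves a smoothness index $\beta\in[0,1]$ and a number $\tau\ge0$, the order of the noise variance.

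\begin{Assumption}\label{ass:A}
In \eqref{eq:model}, $B$ is an $(\calf_t)$-Brownian motion and $X_0$ is $\calf_0$-measurable. The variables $Z_t$ are independent of each other and of $\calf$, with $\E[Z_t]=0$, $\E[Z_t^2]=1$ and $\E[Z_t^4]\le L$. The processes $a$, $\sigma$ and $\rho$ are progressively measurable and continuous in probability, and for $s,t\in[0,1]$ we have $|a_t|\le L$ and
\begin{align*}
L^{-1}\le\sigma_t^2&\le L, & \E|\sigma_t^2-\sigma_s^2|&\le L|t-s|^\beta,\\
L^{-1}\tau\le\rho_t^2&\le L\tau, & \E|\rho_t^2-\rho_s^2|&\le L\tau|t-s|^{1/2}.
\end{align*}
\end{Assumption}

Let $\calp(H,\beta,\tau)$ be the class of these models. Thus $\tau=1$ is noise of fixed size, as in \cite{Chen22}, and $\tau=0$ is no noise. The H\"older condition on $\rho^2$ serves only to compare $\Pi$ with its Riemann sum. We say that $\xi_n=O_\P(\psi_n)$ \emph{uniformly} over a class if $\lim_{x\to\infty}\limsup_n\sup\P(|\xi_n|>x\psi_n)=0$, with the supremum taken over that class.

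All lower bounds come from a Gaussian submodel in which $H$ is known. For a positive continuous function $v$ and a number $p\ge0$, let $\Q_n(v,p)$ be the law of $(Y_{i/n})_{i=0}^n$ when $a=0$, $\sigma_t^2=v(t)$, $\rho_t^2=p$, and $X_0$ and the $Z_t$ are standard normal. We write $\TV$ for the total variation distance.

\begin{theorem}\label{thm:imit}
Let $H\ne\frac12$ and $\beta\in[0,\frac12)$. There are a constant $c_*>0$ and trigonometric polynomials $v_n$ of period $1/n$, with
\[
|v_n(t)|\le\tfrac14n^{-\beta},\qquad|v_n(t)-v_n(s)|\le|t-s|^\beta,
\]
such that
\begin{equation}\label{eq:imit}
\TV\big(\Q_n(v+\lambda v_n,\,p),\ \Q_n(v,\,p+\lambda c_*r_n)\big)\longrightarrow0,
\end{equation}
uniformly in continuous functions $v\ge\frac12$, in $p\ge0$ and in $\lambda\in[0,1]$.
\end{theorem}

For the converse, we use the empirical structure function
\[
V_n(k)=\frac1n\sum_{i=k}^n\big(Y_{i/n}-Y_{(i-k)/n}\big)^2 .
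\]
Lemma~\ref{lem:F} shows that for all $H\in(0,1)$ and $\beta\in[0,1]$, uniformly over $\calp(H,\beta,\tau)$, $\tau\geq0$ and $1\le k\le\sqrt n$,
\begin{equation}\label{eq:basic}
\E\big|V_n(k)-2\Pi-C(k/n)^{2H}\big|=O\big(k^Hn^{-2H-\beta}+(k/n)^{2H+\gamma}+\tau n^{-1/2}\big).
\end{equation}
Given a tuning parameter $\kappa>0$, let $k_n=\lceil n^\kappa\rceil$ and $N_n=\lceil\kappa^2\ell_n\rceil$, and define
\begin{equation}\label{eq:est}
\wt H_n=\frac12\log_2\frac{V_n(4k_n)-V_n(2k_n)}{V_n(2k_n)-V_n(k_n)},\qquad
\wt\Pi_n=\frac12\sum_kc_k(\wt H_n,N_n)\,V_n(k).
\end{equation}
We set $\wt H_n=\frac14$ if the first formula does not produce a value in $(0,1)\setminus\{\frac12\}$. The device of differencing the structure function to remove the intercept is used in \cite{Bennedsen20}. The weights $c_k$ extrapolate to lag zero and are defined in \eqref{eq:L} and \eqref{eq:weights}. Note that $\wt\Pi_n$ depends only on $\kappa$ and the data.

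\begin{theorem}\label{thm:upper}
Let $H\ne\frac12$, $\beta\in[0,\gamma)$, $0<\eta\le\gamma-\beta$ and $0<\kappa\le(H\wedge\eta)/400$. Then
\[
\wt\Pi_n-\Pi=O_\P(r_n),
\]
uniformly over the union of the classes $\calp(H,\beta,\tau)$ with $0\le\tau\le n^{1/2-2H-\beta-\eta}$.
\end{theorem}

Together, the two theorems determine how well $\Pi$ can be estimated under noise of fixed size.

\begin{theorem}\label{thm:minimax}
Let $H\in(0,1)$ and $\beta\in[0,1]$. Put $\psi_n=r_n$ if $2H+\beta<\frac12$ and $\psi_n=n^{-1/2}$ otherwise. Then there is an estimator of $\Pi$ whose error is $O_\P(\psi_n)$ uniformly over $\calp(H,\beta,1)$. Conversely, for some $c>0$,
\[
\liminf_{n\to\infty}\ \inf_{T_n}\ \sup_{\calp(H,\beta,1)}\P\big(|T_n-\Pi|\ge c\psi_n\big)\ge\tfrac14,
\]
where the infimum runs over all estimators.
\end{theorem}

\begin{proof}
Recall the two-point bound: if $\Pi$ equals $p$ and $p+\delta$ in two models whose observation laws are at total variation distance $d$, then in one of them $T_n$ errs by at least $\delta/2$ with probability at least $(1-d)/2$.

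If $2H+\beta<\frac12$, apply this to $\Q_n(1+v_n,1)$ and $\Q_n(1,1+c_*r_n)$ and use Theorem~\ref{thm:imit}. The upper bound is Theorem~\ref{thm:upper} with $\eta=\frac12-2H-\beta$.

If $2H+\beta\ge\frac12$, compare $\Q_n(1,1+n^{-1/2})$ with $\Q_n(1,1)$. Their Kullback--Leibler divergence is at most that of the two noise vectors, hence at most $(n+1)/(4n)\le\frac12$. By Pinsker's inequality, $d\le\frac12$. For the upper bound, fix $0<\theta\le4^H-1$, put $D_1=V_n(2)-V_n(1)$ and $D_2=V_n(4)-V_n(2)$, and consider the truncated Aitken extrapolation
\[
\frac12\Big(V_n(1)-\frac{D_1^2}{\max(D_2-D_1,\ \theta|D_1|)}\Big),\qquad\text{with }0/0=0 .
\]
This is a Lipschitz function of $(V_n(1),V_n(2),V_n(4))$, and it equals $\Pi$ if each $V_n(k)$ is replaced by $2\Pi+C(k/n)^{2H}$. By \eqref{eq:basic}, its error is $O_\P(n^{-1/2})$ uniformly.
\end{proof}

Next, we consider testing for the presence of noise. Let
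\[
\mathcal E_n(\tau)=\inf_{\phi}\Big\{\sup_{\calp(H,\beta,0)}\E[\phi]+\sup_{\calp(H,\beta,\tau)}\E[1-\phi]\Big\}
\]
be the smallest sum of the two worst-case error probabilities of a test $\phi$.

\begin{theorem}\label{thm:test}
Let $H\ne\frac12$ and $\beta\in[0,\gamma)$. Then $\mathcal E_n(\tau_n)\to1$ if $\tau_n\le c_*r_n$, and $\mathcal E_n(\tau_n)\to0$ if $\tau_n/r_n\to\infty$.
\end{theorem}

\begin{proof}
The first claim is \eqref{eq:imit} with $v=1$, $p=0$ and $\lambda=\tau_n/(c_*r_n)$. For the second, note that $\Pi=0$ under the null hypothesis and $\Pi\ge\tau_n/L$ under the alternative. Let $\eta=(\gamma-\beta)/2$. If $\tau_n\le n^{1/2-2H-\beta-\eta}$, reject when $\wt\Pi_n>\tau_n/(2L)$ and apply Theorem~\ref{thm:upper}. Otherwise $\tau_n\ge n^{-2H+\eta}$, and we reject when $\wh\Pi_n=V_n(1)/2$ exceeds $\tau_n/(2L)$. By \eqref{eq:basic}, we then have $\E|\wh\Pi_n-\Pi|=o(\tau_n)$ uniformly under both hypotheses.
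\end{proof}

The volatilities in Theorem~\ref{thm:imit} change with $n$, whereas the limit theorems of \cite{Chen22} concern a fixed model. The obstruction persists in that setting.

\begin{prop}\label{prop:fixed}
Let $H\ne\frac12$ and $\beta\in(0,\frac12)$. For every sequence of estimators $T_n$, there are $p\in[1,2]$ and $v:[0,1]\to[1,2]$ with $|v(t)-v(s)|\le2|t-s|^\beta$, both independent of $n$, such that
\[
\Q_n(v,p)\big(|T_n-p|>c_*r_n/3\big)>\tfrac13\qquad\text{for infinitely many }n.
\]
\end{prop}

\begin{proof}
The set $\Theta$ of such pairs $(v,p)$ is complete in the uniform metric. Let $\Theta_m$ be the subset on which the displayed probability is at most $\frac13$ for all $n\ge m$. It is closed, by Fatou's lemma and because $(v,p)\mapsto\Q_n(v,p)$ is continuous in total variation. If the claim fails, the $\Theta_m$ cover $\Theta$, so by Baire's theorem one of them has an interior point $(v,p)$. After mollifying $v$ and contracting the pair slightly towards $(\frac32,\frac32)$, we may assume that $p<2$ and that $v$ is Lipschitz, takes values in $(1,2)$ and has $\beta$-H\"older constant less than $2$.

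There is $h>0$ such that $|v(t)-v(s)|\le|t-s|^\beta$ for $|t-s|\le h$. Hence $v+v_n$ satisfies the H\"older condition with constant $2$ at distances up to $h$. At larger distances it does so for large $n$, since $v_n\to0$ uniformly. So for large $n$, both $(v+v_n,p)$ and $(v,p+c_*r_n)$ belong to $\Theta_m$. Their laws give probability at least $\frac23$ to two disjoint events, which contradicts \eqref{eq:imit}.
\end{proof}

\begin{remark}
Let $H<\frac14$. By Lemma~\ref{lem:V}, the error of the estimator $\wh\Pi_n$ of \cite{Chen22} has exact order $n^{-2H}$ throughout $\calp(H,0,1)$. Theorem~\ref{thm:minimax} says that the best possible improvement over this class is by a factor of order $\ell_n^{4H}$. Proposition~\ref{prop:fixed}, applied with small $\beta$, shows that for no $\epsilon>0$ does an estimator have error $O_\P(n^{-2H-\epsilon})$ in every fixed model with continuous volatility.
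\end{remark}

\begin{remark}\label{rem:half}
If $H=\frac12$ or $\sigma$ is constant, the first term on the right-hand side of \eqref{eq:basic} is absent (see Lemma~\ref{lem:F}). The estimator $(4^HV_n(1)-V_n(2))/(2(4^H-1))$ then detects noise as soon as $n^{2H+\gamma}\tau_n\to\infty$. For $H=\frac12$ and $\beta=0$, this threshold is $n^{-3/2}$, far below the value $n^{-1}\ell_n^{-2}$ given by \eqref{eq:rn}. So Theorems~\ref{thm:imit} and~\ref{thm:test} are false for $H=\frac12$.
\end{remark}

\begin{remark}
The estimator $\wt\Pi_n$ serves to show that $r_n$ is the exact rate. Its lags and weights are very large, and we do not propose it for practical use. We have made no attempt to optimize constants.
\end{remark}

\section{Application to turbulence}\label{sec:turb}

Kolmogorov's law corresponds to $H=\frac13$. If the noise is of fixed size, then by Theorem~\ref{thm:minimax} it can be estimated at rate $n^{-1/2}$ without any smoothness of $\sigma$. The picture is different for a precise instrument. With constant volatility, a noise variance of larger order than $n^{-7/6}$ can be detected, by Remark~\ref{rem:half}. If we know only that $\sigma^2$ is bounded above and below, the detection boundary of Theorem~\ref{thm:test} is
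\[
n^{-2/3}\Big(\frac{\log\log n}{\log n}\Big)^{4/3}.
\]
Up to the logarithmic factor, this is the size of a squared increment of the signal. Attributing a smaller intercept in \eqref{eq:23} to the instrument therefore requires an assumption on how the intensity of the flow behaves between two measurements.

This does not call into question the data analysis in \cite{Chen22}. There the estimates of $H$ without pre-averaging are close to zero, which corresponds to an intercept much larger than the squared increments of the signal. We also stress that the volatilities of Theorem~\ref{thm:imit} are synchronized with the sampling grid. We make no claim about irregular sampling.

\section{Proof of Theorem~\ref{thm:imit}}\label{sec:lower}

From now on, $\alpha=H-\frac12$, which is non-zero unless stated otherwise. The constants implied by $\lec$, $\asymp$ and $O$, and the meaning of ``large $N$'', depend only on fixed parameters such as $H$, $\beta$ and $L$. The imaginary unit is $\ii$, and complex powers are principal values.

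The effect of the volatility mode $e^{2\pi\ii ls}$ on the covariance at lag $k$ will be described by
\begin{equation}\label{eq:G}
G_l(k)=x_l^{\alpha+1}\int_0^\infty e^{-t}t^\alpha(k+x_lt)^\alpha\,dt,\qquad x_l=\frac{\ii}{2\pi l},\qquad l\in\mathbb Z\setminus\{0\},\quad k\ge0 .
\end{equation}
In particular, $G_l(0)=\Gamma(2H)x_l^{2H}$. We also need the numbers
\begin{equation}\label{eq:g}
g_j=\binom\alpha j\Gamma(\alpha+j+1)=(-1)^j\frac{\Gamma(j-\alpha)\Gamma(j+\alpha+1)}{\Gamma(-\alpha)\,j!},\qquad|g_j|\asymp\frac{j!}{j+1}.
\end{equation}
The last relation follows from Stirling's formula. We begin with two lemmas that are used for both the lower and the upper bound.

\begin{lemma}\label{lem:exp}
For $k\ge1$, $J\ge1$ and $l\ne0$,
\[
\Big|G_l(k)-\sum_{j=0}^{J-1}g_jk^{\alpha-j}x_l^{\alpha+1+j}\Big|\le|g_J|\,k^{\alpha-J}|x_l|^{\alpha+1+J}.
\]
\end{lemma}

\begin{proof}
If $z$ is purely imaginary, then $|k+\theta z|\ge k$ for real $\theta$. So the remainder after $J$ terms of the Taylor expansion of $(k+z)^\alpha$ is at most $|\binom\alpha J|k^{\alpha-J}|z|^J$. Put $z=x_lt$ and integrate.
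\end{proof}

\begin{lemma}\label{lem:vdm}
Consider the inverse of the Vandermonde matrix $(z_i^j)_{1\le i\le M,\,0\le j<M}$. The sum of the absolute values of its entries is at most $M^{3M}$ if $z_i=1/i$, and at most $44^M$ if $z_i=M/(M+i)$.
\end{lemma}

\begin{proof}
The entries are the coefficients of the Lagrange polynomials, so the sum is at most $\sum_i\prod_{h\ne i}2/|z_i-z_h|$. In the first case $|z_i-z_h|\ge M^{-2}$, which gives $M(2M^2)^{M-1}\le M^{3M}$. In the second case $|z_i-z_h|\ge|i-h|/(4M)$, which gives
\[
\sum_{i=1}^M\frac{(8M)^{M-1}}{(i-1)!(M-i)!}=\frac{(16M)^{M-1}}{(M-1)!}\le(16e)^M\le44^M.\qedhere
\]
\end{proof}

For a trigonometric polynomial $w(s)=\Re\sum_{l\ge1}w_le^{2\pi\ii ls}$, define
\[
\|w\|=\sum_l|w_l|l^\beta,\qquad G_w(k)=\Re\sum_lw_lG_l(k),\qquad\mu_j(w)=g_j\Re\sum_lw_lx_l^{\alpha+1+j}.
\]
The \emph{frequencies} of $w$ are the $l$ with $w_l\ne0$. We look for $w$ such that $G_w(0)$ is large while $G_w(k)$ is negligible for all $k\ge1$.

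Fix an integer $\Lambda\ge2e^{33}$. Let $N$ be a large integer, and put $M=3N$ and $R=\Lambda M^2$. If all frequencies of $w$ are at least $\Lambda M$, then Lemma~\ref{lem:exp} and \eqref{eq:g} yield
\begin{equation}\label{eq:rem}
\Big|G_w(k)-\sum_{j=0}^{J-1}\mu_j(w)k^{\alpha-j}\Big|\le\Lambda^{-J}\|w\|\,k^{\alpha-J},\qquad k\ge1,\quad J\in\{N,M\}.
\end{equation}
The first step is therefore to make the moments $\mu_j$ vanish.

\begin{lemma}\label{lem:u}
There is a trigonometric polynomial $u$ with frequencies at least $\Lambda M$ such that $\|u\|\lec1$, $\mu_j(u)=0$ for $0\le j<M$, and $|G_u(0)|\gtrsim R^{-2H-\beta}$.
\end{lemma}

\begin{proof}
Let $y_i=R/\lceil R/i\rceil$ for $1\le i\le M$. Then $y_1=1$ and $i-i^2/R\le y_i\le i$, where $i^2/R\le\frac14$. Put $\caly=\{\frac13,\frac12,y_1,\dots,y_M\}$. The numbers $R/y$, $y\in\caly$, are distinct integers not smaller than $\Lambda M$. Consider the partial fraction expansion
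\[
\varphi(t)=\prod_{y\in\caly}\Big(1+\frac t{y^2}\Big)^{-1}=\sum_{y\in\caly}\frac{d_y}{t+y^2},\qquad d_y=y^2\prod_{y'\in\caly\setminus\{y\}}\Big(1-\frac{y^2}{y'^2}\Big)^{-1}.
\]
We claim that
\begin{equation}\label{eq:d}
\sum_yd_yy^{2j}=0\quad(0\le j\le M),\qquad\Big|\sum_yd_yy^\alpha\Big|\gtrsim1,\qquad|d_y|\lec y^{-1}.
\end{equation}
The first relation follows by expanding $\varphi(t)=O(t^{-M-2})$ at infinity. For the second, we use
\begin{equation}\label{eq:stieltjes}
x^z=-\frac{\sin(\pi z)}\pi\int_0^\infty\frac{t^z}{t+x}\,dt,\qquad-1<\Re z<0,\quad x\notin(-\infty,0].
\end{equation}
This gives $\sum_yd_yy^{2z}=-\pi^{-1}\sin(\pi z)\int_0^\infty t^z\varphi(t)\,dt$, and the identity extends analytically to $|\Re z|<1$. Now take $z=\alpha/2\neq0$ and note that $\varphi(t)\ge\exp(-t\sum_yy^{-2})\ge e^{-16t}$.

The third relation is clear for $y\in\{\frac13,\frac12\}$, because $y_j\ge\frac34j$. For $y=y_i$, we compare with the integer nodes, which satisfy
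\[
\prod_{j\le M,\,j\ne i}\Big|1-\frac{i^2}{j^2}\Big|=\frac{(M-i)!\,(M+i)!}{2\,(M!)^2}\ge\frac12 .
\]
For $j\neq i$, we have $y_j\le j$, $y_i+y_j\ge(i+j)(1-M/R)$ and
\[
|y_i-y_j|\ge|i-j|(1-\theta_{ij}),\qquad\theta_{ij}=\frac{(i\vee j)^2}{R|i-j|}\le\frac1{4|i-j|}.
\]
The indices $j\le2i$ contribute at most $\frac12(1+\log i)$ to $\sum_{j\ne i}\theta_{ij}$. For $j>2i$ we have $\theta_{ij}\le2M/R$, so these contribute at most $\frac12$. Hence $\prod_{j\ne i}(1-\theta_{ij})\ge\exp(-2\sum_{j\ne i}\theta_{ij})\ge e^{-2}/i$. Since $(1-M/R)^M\ge\frac34$, we obtain $\prod_{j\ne i}|1-y_i^2/y_j^2|\gtrsim1/i$. The nodes $\frac13$ and $\frac12$ supply the further factor $(9y_i^2-1)(4y_i^2-1)\ge y_i^4$. Thus $|d_{y_i}|\lec i/y_i^2$, and \eqref{eq:d} is proved.

Define $u$ by the coefficients
\[
u_{R/y}=R^{-\beta}e^{-\ii\pi(\alpha+1)/2}d_y\,y^{-\alpha-1},\qquad y\in\caly.
\]
Then $\|u\|=\sum_y|d_y|y^{-\alpha-1-\beta}\lec1$. Since $x_{R/y}=\ii y/(2\pi R)$, the moment $\mu_j(u)$ is a multiple of $\Re(\ii^j)\sum_yd_yy^j$. This vanishes for odd $j$, and for even $j<M$ by \eqref{eq:d}. Finally,
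\[
G_u(0)=\Gamma(2H)\cos(\pi\alpha/2)\,R^{-\beta}(2\pi R)^{-2H}\sum_yd_yy^\alpha.\qedhere
\]
\end{proof}

By \eqref{eq:rem}, $G_u(k)$ is exponentially small in $N$. This would already give Theorem~\ref{thm:imit} with $\log n$ in place of $\ell_n$. To reach the exact rate, we cancel $G_u(k)$ at the lags $k\le\sqrt N$, where the bound \eqref{eq:rem} is weakest.

\begin{prop}\label{prop:w}
For large $N$, there is a trigonometric polynomial $w$ with frequencies at least $N$ such that
\[
\|w\|\le1,\qquad G_w(0)\gtrsim N^{-2(2H+\beta)},\qquad\sum_{k\ge1}|G_w(k)|\le N^{-N/3}.
\]
\end{prop}

\begin{proof}
We first construct correctors. Let $l_i=\Lambda(M+i)$ and $z_i=M/(M+i)$ for $1\le i\le M$, so that $x_{l_i}=\ii z_i/(2\pi\Lambda M)$. Given $0\le h\le2N-2$, Lemma~\ref{lem:vdm} provides real numbers $b_i$ with $\sum_i|b_i|\le44^M$ and $\sum_ib_iz_i^j=\mathbf 1_{\{j=h\}}$ for $0\le j<M$. Let $u^{(h)}$ have the coefficient $g_h^{-1}(2\pi\Lambda M/\ii)^hx_{l_i}^{-\alpha-1}b_i$ at frequency $l_i$. Then $\mu_j(u^{(h)})=\mathbf 1_{\{j=h\}}$ for $j<M$. As $\alpha+1+\beta<2$,
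\[
\|u^{(h)}\|\lec44^MM\frac{(2\pi\Lambda M)^h}{h!}(\Lambda M)^2\le M^3(44e^{2\pi})^M\Lambda^{2N}.
\]
Since $44e^{2\pi}<e^{11}$, the choice of $\Lambda$ implies that for large $N$,
\begin{equation}\label{eq:corr}
\Lambda^{-M}\|u^{(h)}\|\le(e^{33}/\Lambda)^N\le2^{-N}.
\end{equation}

Now let $S=\lfloor\sqrt N\rfloor$ and consider the square matrix
\[
A_{kh}=k^{N-\alpha}G_{u^{(N+h)}}(k),\qquad1\le k\le S,\quad0\le h<S.
\]
By \eqref{eq:rem} with $J=M$ and \eqref{eq:corr}, $|A_{kh}-k^{-h}|\le2^{-N}$. By Lemma~\ref{lem:vdm}, the inverse of $(k^{-h})$ has norm at most $S^{3S}=e^{o(N)}$ as a map from $\ell^\infty$ to $\ell^1$. A Neumann series shows that, for large $N$, $A$ is invertible and its inverse has norm at most $2S^{3S}$. Moreover, $|k^{N-\alpha}G_u(k)|\lec\Lambda^{-M}$ by \eqref{eq:rem} and Lemma~\ref{lem:u}. Hence there are real numbers $\theta_h$ with $\sum_h|\theta_h|\lec S^{3S}\Lambda^{-M}$ such that
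\[
w=u-\sum_{h=0}^{S-1}\theta_hu^{(N+h)}
\]
satisfies $G_w(k)=0$ for $1\le k\le S$.

By \eqref{eq:corr}, $\|w-u\|\lec S^{3S}2^{-N}$, which is exponentially small. So $\|w\|\lec1$ and $|G_w(0)|\gtrsim N^{-2(2H+\beta)}$. We still have $\mu_j(w)=0$ for $j<N$, and \eqref{eq:rem} with $J=N$ gives
\[
\sum_{k\ge1}|G_w(k)|\lec\sum_{k>\sqrt N}k^{\alpha-N}\lec N^{(3-N)/2}.
\]
It remains to multiply $w$ by a small constant of the appropriate sign.
\end{proof}

To turn Proposition~\ref{prop:w} into a bound in total variation, we need to control the inverse covariance matrix of the data. The vector $b$ below accounts for the fact that the process starts at time $0$.

\begin{lemma}\label{lem:cov}
Let $\Sigma$ be the covariance matrix of $K_Hn^H(Y_{i/n})_{i=0}^n$ under $\Q_n(v,p)$, and let $b=(b_i)_{i=0}^n$ with $b_i=\int_0^1(i-s)_+^\alpha\,ds$. Uniformly in $n$, $v\ge\frac12$ and $p\ge0$, we have $\|\Sigma^{-1/2}\|_{\mathrm{op}}\lec1$ and $|\Sigma^{-1/2}b|\lec1$.
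\end{lemma}

\begin{proof}
For $\xi\in\R^{n+1}$, let $h_\xi(s)=\sum_i\xi_i(i-s)_+^\alpha$. With $\|\cdot\|_2$ the norm of $L^2(0,\infty)$,
\begin{equation}\label{eq:quad}
\xi^\top\Sigma\xi\ge K_H^2\Big(\sum_{i=0}^n\xi_i\Big)^2+\frac12\|h_\xi\|_2^2 .
\end{equation}
Since $|b^\top\xi|=|\int_0^1h_\xi(s)\,ds|\le\|h_\xi\|_2$, the second claim follows from \eqref{eq:quad} once $\Sigma$ is known to be invertible. It remains to show $|\xi|^2\lec\xi^\top\Sigma\xi$.

The functions $1$, $s$ and $s^\alpha$ are linearly independent, so there is a bounded $\phi_0$ supported in $[0,1]$ with $\int\phi_0=\int s\phi_0=0$ and $\int s^\alpha\phi_0=1$. For $\phi(s)=\epsilon^{-\alpha-1}\phi_0(s/\epsilon)$, the numbers $t_j=\int_0^1\phi(s)(j+s)^\alpha\,ds$ satisfy $t_0=1$ and, by Taylor's formula, $|t_j|\lec\epsilon^{2-\alpha}j^{\alpha-2}$ for $j\ge1$. Fix $\epsilon\in(0,1)$ such that $\sum_{j\ge1}|t_j|\le\frac12$. For $1\le i\le n$,
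\[
\int_0^1h_\xi(i-s)\phi(s)\,ds=\xi_i+\sum_{j=1}^{n-i}t_j\xi_{i+j}.
\]
Taking Euclidean norms over $i$, we get $\frac12(\sum_{i\ge1}\xi_i^2)^{1/2}\le\|\phi\|_2\|h_\xi\|_2$.

To bound $\xi_0$, take a smooth function $\chi$ with compact support in $(0,1)$ and integral $1$, and let $\psi(s)=\int_0^s\chi'(r)(s-r)^{-\alpha}dr$. Then $\psi$ is locally bounded, and $\psi(s)=O(s^{-\alpha-1})$ at infinity because $\int\chi'=0$. Hence $\psi\in L^2(0,\infty)$. For every $i\ge1$, the beta integral gives
\[
\int_0^i(i-s)^\alpha\psi(s)\,ds=\Gamma(1+\alpha)\Gamma(1-\alpha)\int_0^1\chi'(r)(i-r)\,dr=\Gamma(1+\alpha)\Gamma(1-\alpha).
\]
Thus $|\sum_{i\ge1}\xi_i|\lec\|h_\xi\|_2$, and \eqref{eq:quad} yields $\xi_0^2\lec\xi^\top\Sigma\xi$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:imit}]
It suffices to consider large $n$. Take $w$ from Proposition~\ref{prop:w} with $N=\lceil6\ell_n\rceil$, so that $N^{-N/3}=n^{-2+o(1)}$. After multiplying $w$ by a factor in $(0,1]$, we may assume that $G_w(0)=c_1\ell_n^{-2(2H+\beta)}$ with a constant $c_1>0$. Define
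\[
v_n(t)=\frac{n^{-\beta}}{2\pi}\,w(-nt),\qquad c_*=\frac{c_1}{2\pi K_H^2}.
\]
The two bounds on $v_n$ follow from $\|w\|\le1$ and $|e^{2\pi\ii x}-1|\le2\pi|x|^\beta$.

Let $\Sigma'$ and $\Sigma$ be the covariance matrices of $K_Hn^H(Y_{i/n})_{i=0}^n$ under the first and the second law in \eqref{eq:imit}, and put $\epsilon=\lambda n^{-\beta}/(2\pi)\le1$. Substituting $s=i-nt$ and using that $w$ has period $1$, we obtain for $i\le j$
\[
\Sigma'_{ij}-\Sigma_{ij}=\epsilon\int_0^is^\alpha(s+j-i)^\alpha w(s)\,ds-\epsilon\,G_w(0)\mathbf 1_{\{i=j\}}.
\]
For $l\ge1$, Cauchy's theorem on the half-strip above $[0,i]$ shows that
\[
\int_0^is^\alpha(s+j-i)^\alpha e^{2\pi\ii ls}\,ds=G_l(j-i)-x_l\int_0^\infty e^{-t}(i+x_lt)^\alpha(j+x_lt)^\alpha\,dt ;
\]
for $i=0$, both sides vanish. Therefore $\Sigma'-\Sigma=\epsilon(U-D)$, where
\[
U_{ij}=G_w(|i-j|)\mathbf 1_{\{i\ne j\}},\qquad D=\Re\sum_lw_lx_l\int_0^\infty e^{-t}\zeta(x_lt)\zeta(x_lt)^\top dt,\qquad\zeta(z)=\big((i+z)^\alpha\big)_{i=0}^n.
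\]

Write $\|\cdot\|_F$ for the Frobenius norm. By Lemma~\ref{lem:cov},
\[
\|\Sigma^{-1/2}U\Sigma^{-1/2}\|_F\lec\|U\|_F\lec\sqrt n\,N^{-N/3}\to0 .
\]
For purely imaginary $z\ne0$ and $i\ge1$, we have $|(i+z)^\alpha-b_i|\lec(1+|z|)i^{\alpha-1}$, which is square summable in $i$ since $\alpha<\frac12$. The entry of $\zeta(z)-b$ with index $0$ is $z^\alpha$. Hence $|\Sigma^{-1/2}\zeta(z)|^2\lec1+|z|^2+|z|^{2\alpha}$, again by Lemma~\ref{lem:cov}. As all frequencies of $w$ are at least $N$,
\[
\|\Sigma^{-1/2}D\Sigma^{-1/2}\|_F\lec\sum_l|w_l|\big(|x_l|+|x_l|^{2H}\big)\lec N^{-1}+N^{-2H}\to0 .
\]
So the eigenvalues $\delta_i$ of $\Sigma^{-1/2}(\Sigma'-\Sigma)\Sigma^{-1/2}$ satisfy $\sum_i\delta_i^2\to0$, uniformly in $v$, $p$ and $\lambda$. The Kullback--Leibler divergence of the two centered Gaussian laws is $\frac12\sum_i(\delta_i-\log(1+\delta_i))$, which tends to $0$ as well. Pinsker's inequality completes the proof.
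\end{proof}

\section{Proof of Theorem~\ref{thm:upper}}\label{sec:upper}

All estimates in this section are uniform over the models of Assumption~\ref{ass:A}. The first two lemmas allow $H=\frac12$, with the convention $s_+^0=\mathbf 1_{\{s>0\}}$. For real $k>0$, let $f_k(s)=s_+^\alpha-(s-k)_+^\alpha$. By the Mandelbrot--Van Ness representation of fractional Brownian motion \cite{MVN68},
\begin{equation}\label{eq:mvn}
K_H^{-2}\int_\R f_k(s)f_k(s+h)\,ds=\tfrac12\big(|h+k|^{2H}-2|h|^{2H}+|h-k|^{2H}\big)=O\big(k^{2H}(1+|h|/k)^{2H-2}\big).
\end{equation}
For integers $k\ge1$, define functions on the unit interval by
\[
F_k(u)=K_H^{-2}\sum_{j\ge0}f_k(j+u)^2,\qquad W_n(u)=\frac1n\sum_{i=1}^n\sigma^2_{(i-u)/n}.
\]
Then $\int_0^1F_k=k^{2H}$ and $\int_0^1W_n=C$. The function $W_n$ is the average profile of $\sigma^2$ between two sampling times. Up to small errors, it is the only feature of the volatility that $V_n$ sees.

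\begin{lemma}\label{lem:V}
For $1\le k\le\sqrt n$,
\[
\E\Big|V_n(k)-2\Pi-n^{-2H}\int_0^1F_k(u)W_n(u)\,du\Big|\lec(k/n)^{2H+\gamma}+\tau n^{-1/2}.
\]
\end{lemma}

\begin{proof}
Let $\wt B_s=\sqrt nB_{s/n}$ and $\xi_i=\int_0^nf_k(i-s)\sigma_{s/n}\,d\wt B_s$. Then $\E[\xi_i^2]\lec k^{2H}$ and
\[
X_{i/n}-X_{(i-k)/n}=K_H^{-1}n^{-H}\xi_i+O(k/n).
\]

We first remove the noise and the drift. Given $\calf$, the variables $\varepsilon_i=\rho_{i/n}Z_{i/n}$ are independent and centered, with fourth moments $O(\tau^2)$. So $\frac1n\sum_{i=k}^n(\varepsilon_i-\varepsilon_{i-k})^2$ differs from $\frac2n\sum_{i=1}^n\rho_{i/n}^2$ by $O(\tau n^{-1/2}+\tau k/n)$ in $L^2$, and the latter sum differs from $2\Pi$ by $O(\tau n^{-1/2})$ in $L^1$. The cross term between $X$ and the noise has $L^2$-norm
\[
O\big(\tau^{1/2}n^{-1/2}(k/n)^H\big)=O\big(n^{-1/2}(\tau+(k/n)^{2H})\big).
\]
The terms that involve the drift are $O((k/n)^{1+H})$ in $L^1$, and $1+H\ge2H+\gamma$. It remains to show that
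\begin{equation}\label{eq:toshow}
\E\Big|\frac1n\sum_{i=k}^n\xi_i^2-K_H^2\int_0^1F_kW_n\Big|\lec k^{2H}(k/n)^\gamma .
\end{equation}

With $\Phi(s,r)=\sum_{i=k}^nf_k(i-s)f_k(i-r)$, It\^o's formula gives
\begin{equation}\label{eq:ito}
\frac1n\sum_{i=k}^n\xi_i^2=\frac1n\sum_{i=k}^n\int_0^if_k(s)^2\sigma^2_{(i-s)/n}\,ds+\frac2n\int_0^n\Big(\int_0^s\Phi(s,r)\sigma_{r/n}\,d\wt B_r\Big)\sigma_{s/n}\,d\wt B_s .
\end{equation}
By It\^o's isometry and \eqref{eq:mvn}, the second moment of the last term is at most
\[
\frac{4L^2}{n^2}\iint_{\R^2}\Phi^2\lec\frac{k^{4H}}n\sum_{h=0}^n(1+h/k)^{4H-4}\lec k^{4H}(k/n)^{2\gamma}.
\]
In the last step, we bounded the exponent $4H-4$ by $-2$ if $H\le\frac12$ and by $2H-2$ if $H>\frac12$. The first term on the right-hand side of \eqref{eq:ito} equals
\[
\sum_{j\ge0}\int_0^1f_k(j+u)^2\,\frac1n\sum_{i=k\vee(j+1)}^n\sigma^2_{(i-j-u)/n}\,du .
\]
The inner sum is the one that defines $W_n(u)$, with at most $(j+k)\wedge n$ terms missing. Restoring them changes the expression by at most
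\[
L\int_0^\infty f_k(s)^2\Big(\frac{s+k}n\Big)^\gamma ds=Lk^{2H}(k/n)^\gamma\int_0^\infty f_1(s)^2(1+s)^\gamma\,ds .
\]
The last integral is finite because $\gamma<2-2H$. This proves \eqref{eq:toshow}.
\end{proof}

The next lemma links $F_k$ to the functions $G_l$ of \eqref{eq:G}. We write $\wh F(l)=\int_0^1F(u)e^{2\pi\ii lu}\,du$.

\begin{lemma}\label{lem:F}
The bound \eqref{eq:basic} holds, and its first term can be omitted if $H=\frac12$ or $\sigma$ is constant. Furthermore, for $H\ne\frac12$,
\begin{equation}\label{eq:Fhat}
\wh F_k(l)=2K_H^{-2}\big(G_l(0)-G_l(k)\big),\qquad l\ne0 .
\end{equation}
\end{lemma}

\begin{proof}
For $0<h\le1$, we have $f_k-f_k(\cdot-h)=f_h-f_h(\cdot-k)$. By \eqref{eq:mvn} and the Cauchy--Schwarz inequality, $\int_\R|f_k^2-f_k(\cdot-h)^2|\le4K_H^2k^H$. Periodizing and averaging over $h$ gives $\int_0^1|F_k-k^{2H}|\le4k^H$. Now
\[
\int_0^1F_kW_n-Ck^{2H}=\int_0^1(F_k-k^{2H})(W_n-C)
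\]
and $\E|W_n(u)-C|\le Ln^{-\beta}$, so \eqref{eq:basic} follows from Lemma~\ref{lem:V}. The last display vanishes if $\sigma$ is constant, and also if $H=\frac12$, since then $F_k\equiv k$.

For $z>0$, expanding the square shows that
\[
\int_0^\infty e^{-zs}f_k(s)^2\,ds=(1+e^{-zk})\Gamma(2H)z^{-2H}-2e^{-zk}z^{-\alpha-1}\int_0^\infty e^{-t}t^\alpha(k+t/z)^\alpha\,dt .
\]
Both sides are holomorphic for $\Re z>0$ and continuous on $\{\Re z\ge0\}\setminus\{0\}$. Setting $z=1/x_l=-2\pi\ii l$ yields \eqref{eq:Fhat}.
\end{proof}

We want weights with sum $1$ for which $\sum_kc_kF_k$ is small. In view of \eqref{eq:Fhat} and Lemma~\ref{lem:exp}, this amounts to approximating $x^\alpha$ by a polynomial at the points $x_l$. For $N\ge1$, let $m=8N$ and
\[
q(y)=\omega(y)^3\prod_{j=1}^N\big(1-(2\pi jy)^2\big),\qquad\omega(y)=\frac{\sin((2N+1)\arcsin(Ny))}{(2N+1)Ny}.
\]
The product will make the approximation exact for $|l|\le N$, and the Jackson-type kernel $\omega^3$ will damp the error for $N<|l|<N^2$.

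The function $\omega$ is an even polynomial of degree $2N$ with zeros $\pm N^{-1}\sin(j\pi/(2N+1))$, $1\le j\le N$. Hence $q$ is an even polynomial of degree $m$ with $q(0)=1$, whose zeros are real and of modulus at least $2/m^2$. It follows that $Q(x)=q(\ii x)=\sum_iQ_ix^i$ is even, has non-negative coefficients, and satisfies $Q\ge1$ on $\R$ and $Q(1)\le m^{2m}$. Let $\nu=\mathbf 1_{\{\alpha>0\}}$ and $\alpha'=\alpha-\nu\in(-1,0)$, and define
\begin{equation}\label{eq:P}
P(x)=-\frac{\sin(\pi\alpha')}\pi\,x^\nu\int_0^\infty t^{\alpha'}\,\frac{Q(t)-Q(x)}{(t+x)Q(t)}\,dt=\sum_{j\ge0}p_jx^j .
\end{equation}
Since $Q(t)=Q(-t)$, the fraction in the integrand is a polynomial in $x$. Its $j$th coefficient is $-\sum_{i>j}Q_i(-t)^{i-1-j}/Q(t)$, which has modulus at most $Q(1)(1\wedge t^{-1})$. So $P$ is a polynomial of degree at most $m$, and
\begin{equation}\label{eq:pj}
|p_j|\lec m^{2m}.
\end{equation}

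\begin{lemma}\label{lem:approx}
There is $e^*\in L^1(0,1)$ with $\wh{e^*}(0)=0$ and $\wh{e^*}(l)=x_l^{\alpha+1}(x_l^\alpha-P(x_l))$ for $l\ne0$. For every $\beta\in[0,\gamma)$, it satisfies
\[
\int_0^1|e^*(u)|\,(u\wedge(1-u))^\beta\,du\lec N^{-2(2H+\beta)}.
\]
\end{lemma}

\begin{proof}
For real $\xi\ne0$ and $x=\ii/\xi$, formula \eqref{eq:stieltjes} gives
\begin{equation}\label{eq:E}
x^{\alpha+1}\big(x^\alpha-P(x)\big)=-\frac{\sin(\pi\alpha')}\pi\,x^{\alpha+1+\nu}\,q(1/\xi)\,I(x),\qquad I(x)=\int_0^\infty\frac{t^{\alpha'}\,dt}{(t+x)Q(t)}.
\end{equation}
Let $E(\xi)$ be this expression for $|\xi|\ge2\pi N$, and let $E(\xi)=0$ otherwise. We have $q(1/(2\pi l))=0$ for $1\le|l|\le N$. Hence $E$ is continuous and piecewise smooth, and $E(2\pi l)$ is the desired Fourier coefficient for every $l\in\mathbb Z$.

Since $Q\ge1$ on $\R$ and $x$ is purely imaginary, $|I(x)|+|xI'(x)|\le2\int_0^\infty t^{\alpha'}|t+x|^{-1}dt\lec|x|^{\alpha'}$. Next, let $|y|\le1/(2\pi N)$. Then $|\omega(y)|\le1\wedge(N^2|y|)^{-1}$, and $|y\omega'(y)|\le|\omega(y)|+|(y\omega(y))'|\le3$. The numbers $z_j=(2\pi jy)^2$, $j\le N$, lie in $[0,1]$. So $\prod_j(1-z_j)\in[0,1]$ and
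\[
\Big|y\frac d{dy}\prod_j(1-z_j)\Big|=2\sum_jz_j\prod_{i\ne j}(1-z_i)\le2,
\]
because the sum is the probability that exactly one of $N$ independent events occurs. Inserting these bounds in \eqref{eq:E}, we obtain
\[
|E(\xi)|+|\xi E'(\xi)|\lec|\xi|^{-2H}\big(1\wedge(\xi/N^2)^2\big).
\]

Using a smooth dyadic partition of unity, write $E=\sum_{j\ge0}E_j$, where $E_j$ is supported in $\{2^{j-1}\le|\xi|\le2^{j+1}\}$ and $|E_j|+2^j|E_j'|\lec A_j=2^{-2Hj}(1\wedge4^jN^{-4})$. Let $e_j$ be defined by $\int_\R e_j(u)e^{\ii\xi u}du=E_j(\xi)$. By Plancherel's theorem, $(1+2^j|u|)e_j(u)$ has $L^2$-norm $O(2^{j/2}A_j)$. Since $\beta<\frac12$, the Cauchy--Schwarz inequality gives $\int_\R|e_j(u)||u|^\beta du\lec2^{-j\beta}A_j$. As $0<2H+\beta<2$,
\[
\sum_j\int_\R|e_j(u)||u|^\beta\,du\lec N^{-2(2H+\beta)}.
\]
The case $\beta=0$ shows that $\sum_je_j$ converges in $L^1(\R)$. Its periodization $e^*$ has all the stated properties.
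\end{proof}

We can now define the weights. For the rest of the paper, $M=2m$ and $k_0=m^{14}$. For a sequence $V$, let
\begin{equation}\label{eq:L}
\call V=\sum_kc_kV(k)=\frac{4^HV(k_0)-V(2k_0)}{4^H-1}+\sum_{i=1}^M\theta_i\big[V(4k_0i)-(1+4^H)V(2k_0i)+4^HV(k_0i)\big].
\end{equation}
On the sequence $k\mapsto k^z$, this functional takes the value
\[
\call k^z=k_0^z\Big(\frac{4^H-2^z}{4^H-1}+(2^z-1)(2^z-4^H)\sum_{i=1}^M\theta_i\,i^z\Big).
\]
In particular, $\call1=1$ and $\call k^{2H}=0$. We determine $\theta_1,\dots,\theta_M$, and thereby $c_k=c_k(H,N)$, by the conditions
\begin{equation}\label{eq:weights}
\call k^{\alpha-j}=\Gamma(2H)\,p_j/g_j,\qquad0\le j<M .
\end{equation}
The factors $(2^{\alpha-j}-1)(2^{\alpha-j}-4^H)$ are bounded away from zero, so \eqref{eq:weights} is a Vandermonde system with nodes $1/i$ for the unknowns $\theta_i\,i^\alpha$. Only lags $k\le8m^{15}$ carry weight.

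\begin{prop}\label{prop:weights}
Let $H\ne\frac12$ and $\beta\in[0,\gamma)$. For large $N$ and all $H'$ in a neighborhood of $H$ that does not depend on $N$,
\begin{equation}\label{eq:size}
\sum_k|c_k(H,N)|\le m^{23m},\qquad\sum_k|c_k(H',N)-c_k(H,N)|\lec m^{23m}|H'-H| .
\end{equation}
Moreover, $F=\sum_kc_k(H,N)F_k$ satisfies
\begin{equation}\label{eq:Fsmall}
\int_0^1F(u)\,du=0,\qquad\int_0^1|F(u)|\,(u\wedge(1-u))^\beta\,du\lec N^{-2(2H+\beta)}.
\end{equation}
\end{prop}

\begin{proof}
By \eqref{eq:g}, \eqref{eq:pj} and because $p_j=0$ for $j>m$, the right-hand sides of the Vandermonde system are $O(m^{2m}k_0^{m+1})$. Lemma~\ref{lem:vdm} gives
\[
\sum_k|c_k|\lec M\cdot M^{3M}m^{2m}k_0^{m+1}=2\cdot64^m\,m^{22m+15},
\]
which implies the first bound in \eqref{eq:size} for large $m$. With $\nu$ kept fixed, \eqref{eq:P}, \eqref{eq:L} and \eqref{eq:weights} define holomorphic functions $c_k(\cdot,N)$ on a small complex disc around $H$. The estimates just used hold uniformly on this disc, so Cauchy's integral formula yields the second bound.

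We have $\wh F(0)=\call k^{2H}=0$. For $l\ne0$, Lemma~\ref{lem:exp} with $J=M$ and \eqref{eq:weights} show that
\[
\big|\call G_l-\Gamma(2H)x_l^{\alpha+1}P(x_l)\big|\le|g_M|\,k_0^{\alpha-M}\,l^{-2}\sum_k|c_k|\lec(2m)^{2m}m^{14-28m}m^{23m}\,l^{-2}\lec m^{-m}\,l^{-2}.
\]
By \eqref{eq:Fhat} and $\call1=1$, we have $\wh F(l)=2K_H^{-2}(\Gamma(2H)x_l^{2\alpha+1}-\call G_l)$. Therefore $F-2K_H^{-2}\Gamma(2H)e^*$ has mean zero and Fourier coefficients $O(m^{-m}l^{-2})$, so it is $O(m^{-m})$ almost everywhere. Now \eqref{eq:Fsmall} follows from Lemma~\ref{lem:approx}.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:upper}]
By the conditions on $\eta$ and $\tau$, and since $2H+\gamma<2$, the bound in Lemma~\ref{lem:V} is $O(k^2n^{-2H-\beta-\eta})$. As $\kappa\le\eta/3$, it follows from \eqref{eq:basic} that
\[
V_n(k)=2\Pi+(k/n)^{2H}\big(C+O_\P(n^{-\beta-\kappa H})\big),\qquad k\in\{k_n,2k_n,4k_n\}.
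\]
Because $C\ge1/L$, this implies
\begin{equation}\label{eq:pilot}
\wt H_n-H=O_\P(n^{-\beta-\kappa H}).
\end{equation}

Let $N=N_n$. Then $m\log m\sim8\kappa^2\log n$. So $m^{23m}$ times any fixed power of $m$ is $O(n^{200\kappa^2})$, and all lags in \eqref{eq:L} are eventually below $\sqrt n$. Since the weights sum to $1$ for every value of their first argument,
\begin{align*}
2(\wt\Pi_n-\Pi)&=n^{-2H}\int_0^1FW_n+\sum_kc_k(H,N)\Big(V_n(k)-2\Pi-n^{-2H}\int_0^1F_kW_n\Big)\\
&\quad+\sum_k\big(c_k(\wt H_n,N)-c_k(H,N)\big)\big(V_n(k)-2\Pi\big)=I_1+I_2+I_3 .
\end{align*}
By Lemma~\ref{lem:V} and \eqref{eq:size}, $\E|I_2|\lec n^{-2H-\beta-\eta+200\kappa^2}$. By \eqref{eq:basic}, $\E|V_n(k)-2\Pi|\lec k^2n^{-2H}$, so the maximum of these differences over $k\le8m^{15}$ is $O_\P(m^{45}n^{-2H})$. Together with \eqref{eq:size} and \eqref{eq:pilot}, this gives $I_3=O_\P(n^{-2H-\beta-\kappa H+200\kappa^2})$. The choice of $\kappa$ ensures that $200\kappa^2\le\frac12\min(\eta,\kappa H)$. Hence $I_2$ and $I_3$ are smaller than $r_n$ by a power of $n$.

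Finally, $\E|W_n(u)-W_n(u')|\le Ln^{-\beta}|u-u'|^\beta$ and $|W_n(0)-W_n(1)|=|\sigma_1^2-\sigma_0^2|/n\le L/n$. Thus
\[
\E|W_n(u)-W_n(0)|\le Ln^{-\beta}(u\wedge(1-u))^\beta+L/n .
\]
Since $F$ has mean zero, we may replace $W_n$ by $W_n-W_n(0)$ in $I_1$. Applying \eqref{eq:Fsmall} with the exponents $\beta$ and $0$, we conclude that
\[
\E|I_1|\lec n^{-2H}\big(n^{-\beta}N_n^{-2(2H+\beta)}+n^{-1}\big)\lec r_n.\qedhere
\]
\end{proof}

\end{document}
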